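# Projected Stochastic Gradient Descent for Nonnegative Matrix Factorization: Local Guarantees with a Fixed Step-Size and No Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projected stochastic gradient descent (SGD) for nonnegative matrix factorization (NMF), with a small fixed step-size and one data column per iteration. We prove two local guarantees that assume nothing about rank, zero pattern, uniqueness or conditioning. If $V$ has an exact factorization and the initial error is small enough, then with high probability the iterates converge to an exact factorization, and the squared error is $O(k^{-a})$ for some $a>1$. If $V$ differs from such a matrix by any sufficiently small $\Delta$, then with high probability, over a long time window, most iterates have error at most $(1+\eta)\|\Delta\|_F$. The permitted step-size depends on $\eta$, the dimensions and a bound on the initial factors, but not on the data.

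Both results hold for every real-analytic least-squares problem over a closed convex semialgebraic set, and also for cyclic and reshuffled orders. The proofs use Lipschitz stratifications and do not give explicit constants. We also construct NMF instances for which the best locally uniform exponent $a$ is arbitrarily close to $1$.

# Chapter 1. Introduction

## 1.1 Our Problem

Given $V\in\mathbb R^{m\times n}$ and an integer $r$, the NMF problem is

$$\min\ \tfrac12\|V-WH\|_F^2\quad\text{s.t.}\quad W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}.\tag{1.1}$$

The thesis [1] proposes to solve (1.1) by sampling a column, taking a gradient step of fixed size $\alpha$, and setting negative entries to zero. Its analysis omits the projection and assumes factors of full rank. For SGD without a zero-loss solution it offers a heuristic. It closes by asking for guarantees that cover the projection and the non-zero loss.

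We give local guarantees that cover both, at arbitrary factorizations. Fix the dimensions and a bound on the initial factors.

- **Exact data (Theorem 4).** There is a step-size threshold, independent of $V$, below which SGD converges with high probability to an exact factorization from every start with sufficiently small error. How small the error must be depends on $V$.
- **Perturbed data (Theorem 5).** Let $V=V^\circ+\Delta$, where $V^\circ$ has an exact factorization and $\delta=\|\Delta\|_F$. Suppose $\delta$ and the initial error are small and $\alpha\le\alpha_0(\eta)$. With high probability, after $o(\delta^{-2})/\alpha$ iterations all but a fraction $\eta$ of the iterates have error at most $(1+\eta)\delta$. This persists for an exponentially long time, provided the iterates stay in a fixed ball.
- **Rates (Theorem 6).** No exponent $a>1$ gives a locally uniform bound $O(k^{-a})$ for all instances. In particular, the linear rates of [1] do not extend to NMF in general.

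## 1.2 Motivation

The usual descent estimate for a loss $f$ gains $\alpha|\nabla f|^2$ per step and loses $O(\alpha^2f)$ to sampling. It gives convergence when $|\nabla f|^2\ge cf$, which is the Polyak–Łojasiewicz condition. Nonnegativity constraints can make the solution set singular even when both factors have full rank, as Chapter 5 shows. Near such a point the sampling term can dominate for every fixed $\alpha$. The projection also biases the step, so that its mean is no longer a projected gradient step.

We therefore do not follow the loss one step at a time. We follow test functions adapted to the singularities, which are insensitive to both the sampling and the projection.

## 1.3 Related Work

Full-gradient methods converge on such problems by the Kurdyka–Łojasiewicz inequality [2]. Stochastic versions of that argument use decreasing steps [13] or variance reduction [6]. Davis and Drusvyatskiy [4] prove approximate stationarity for projected SGD, which does not bound $\|V-WH\|_F$.

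With a fixed step, convergence to zero loss is known under convexity [18], and under growth or Polyak–Łojasiewicz conditions [14, 21]. For general tame objectives, fixed-step methods approach a neighbourhood of the critical set [3, 10], but the step must shrink with the neighbourhood. In our results one step-size serves for every accuracy and every small noise level, in the presence of constraints.

Lipschitz stratifications are due to Mostowski [15] and Parusiński [16]. We use the uniform version of Halupczok and Yin [9]. Lai and Song [12] applied these stratifications to subgradient methods with decreasing steps. Drusvyatskiy and Larsson [7] constructed approximations whose gradients are tangent to strata; we need prescribed normal derivatives and uniform second-order bounds. Test functions that ignore fast directions go back to Katzenberger [11] for smooth solution sets. We also borrow the use of graphs from Ruas and Valette [17], a quantitative Sard argument from Yomdin [22], and suffix averaging from Shamir and Zhang [19].

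## 1.4 Organization of this Paper

Chapter 2 states the results we cite, and Chapter 3 defines the problem and the algorithm. Chapter 4 proves the guarantees. Chapter 5 gives the slow examples, and Chapter 6 lists what remains open.

# Chapter 2. Background

## 2.1 Definable Sets

*Definable* means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to closed balls, and it is closed under first-order definitions. We use these standard facts [5].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- The members of a definable family have boundedly many connected components, and points can be chosen in them definably.
- A definable function of one variable is piecewise $C^1$ and monotone, with boundedly many pieces in a family.
- A positive definable function of $\rho\in(0,1)$ is at least $\rho^p$ near $0$, for some $p\ge1$.

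## 2.2 Stratifications and Extension Theorems

A *stratification* of a $p$-dimensional set $Y$ is a chain of closed definable sets $\emptyset=S_{-1}\subset S_0\subset\dots\subset S_p=Y$ in which each $S_j\setminus S_{j-1}$ is empty or a $C^1$ manifold of dimension $j$. For $z\in S_j\setminus S_{j-1}$, let $P_z$ be the orthogonal projection onto the tangent space at $z$. A vector field $Z$ is *stratified* if $P_zZ(z)=Z(z)$ at each point of $Y$ where it is defined.

**Theorem 1** ([9, Theorem 1.3.5], [16, Proposition 1.5]). *Let $Y$ range over a definable family of compact $p$-dimensional subsets of $\mathbb R^{p+1}$, each with an isolated point. There are a definable family of stratifications and a constant $A$ with the following property. If $S_{j-1}\subset S\subset S_j$, every $\kappa$-Lipschitz stratified field on $S$ extends to an $A\kappa$-Lipschitz stratified field on $Y$.*

The first reference gives Mostowski's inequalities with constants uniform over the family. The second derives the extension property from them, with a constant depending only on those constants and the dimension. The isolated point ensures $S_0\ne\emptyset$, so no bound on the size of the field is needed. We extend Lipschitz fields to the ambient space when convenient.

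**Theorem 2** (Whitney–Glaeser [8]). *Let $S\subset\mathbb R^p$ be closed. Let $v:S\to\mathbb R^p$ be $\kappa$-Lipschitz, with $|\langle v(z),z'-z\rangle|\le\kappa|z'-z|^2$ on $S$. Then there is a $C^1$ function $\chi$ on $\mathbb R^p$, with $C(p)\kappa$-Lipschitz gradient, such that $\chi=0$ and $\nabla\chi=v$ on $S$.*

## 2.3 Limits

Several proofs consider a sequence of counterexamples, whose index we suppress. We take limits along a fixed nonprincipal ultrafilter, so every bounded sequence converges. In these proofs, $O(\cdot)$, $o(\cdot)$ and statements about the sequence refer to this ultrafilter, unless another limit is indicated.

# Chapter 3. Problem Formulation

## 3.1 Defining the Problem

Let $\Phi=(\Phi_1,\dots,\Phi_n)$ be a real-analytic map on $\mathbb R^d$, where each $\Phi_j$ is vector-valued with Jacobian $J_j$. Let $\mathcal C\subset\mathbb R^d$ be closed, convex and semialgebraic. For data $b=(b_1,\dots,b_n)$ put

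$$E_j=\Phi_j-b_j,\qquad E=\Phi-b .$$

We minimize $\frac12|E|^2$ over $\mathcal C$. All vector norms are Euclidean, and $B(x,\rho)$ is a closed ball.

## 3.2 The Algorithm

Starting from $x_0\in\mathcal C$, projected SGD is

$$x_{k+1}=\Pi_{\mathcal C}\big(x_k-\alpha J_{j_k}(x_k)^TE_{j_k}(x_k)\big).\tag{3.1}$$

Under *independent sampling*, the $j_k$ are independent and uniform on $\{1,\dots,n\}$. Under *sampling by passes*, they form an arbitrary concatenation of permutations.

For NMF take $x=(W,H)$, $\Phi_j=WH(:,j)$, $b_j=V(:,j)$, and let $\mathcal C$ be the nonnegative orthant. Then (3.1) is Algorithm 1 of [1]:

$$W_{k+1}=\max\{W_k-\alpha E_jH_k(:,j)^T,0\},\qquad H_{k+1}(:,j)=\max\{H_k(:,j)-\alpha W_k^TE_j,0\}.$$

Other choices of $\mathcal C$ give the unconstrained and simplex-constrained variants discussed there.

Throughout, $R$ is a bound on the initial point, $B=B(0,R+3)$, and $D$ is the diameter of $B$. The list $\mathcal G_b$ consists of the scalar entries of $\Phi-b$, together with finitely many polynomials whose signs describe $\mathcal C$.

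# Chapter 4. Analytic Results

## 4.1 Test Functions

Let $U\subset\mathbb R^p$ be compact and convex with nonempty interior, and let $\mathcal G$ be a finite list of analytic functions. We let $(U,\mathcal G)$ range over a definable family, with $U$ inside a fixed ball. In this section, $A$ denotes constants that depend only on the family.

**Definition 4.1.1.** A field $Z$ on $U$ is *$\kappa$-logarithmic* for $\mathcal G$ if it is $\kappa$-Lipschitz and $|\langle Z,\nabla g\rangle|\le\kappa|g|$ for every $g\in\mathcal G$.

This condition is unchanged by rescaling $g$, so we may assume $|g|,|\nabla g|\le1$ on $U$. Let $Y\subset\mathbb R^{p+1}$ be the union of $U\times\{0\}$, the graphs of the $g\in\mathcal G$ over $U$, and one distant point. We stratify $Y$ by Theorem 1, identify $U$ with $U\times\{0\}$, and write $d_j(z)=\operatorname{dist}(z,S_{j-1})$.

**Lemma 1.**

*(a) A $\kappa$-Lipschitz stratified field restricts to a $2\kappa$-logarithmic field on $U$.*

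*(b) Let $z,z'\in S_j\setminus S_{j-1}$ with $j\ge1$. Each tangent vector $v$ at $z$ is the value there of a stratified field with Lipschitz constant $A|v|/d_j(z)$. Moreover,*

$$\|P_z-P_{z'}\|\le A|z-z'|/d_j(z).\tag{4.1}$$

*(c) For a uniform $c_0>0$, the set $S_j\cap B(z,c_0d_j(z))$ is covered by at most $A$ disjoint sheets in $S_j\setminus S_{j-1}$. Each sheet is a graph over the tangent disc at $z$ of radius $c_0d_j(z)$, with slope at most $1$ and $A/d_j(z)$-Lipschitz derivative.*

*Proof.* (a) Distinct analytic functions differ on a dense open set. Hence each graph, including $U\times\{0\}$, coincides with $Y$ near a dense set of its points. By continuity, the field is tangent to every graph. Its values at $(x,0)$ and $(x,g(x))$ therefore have the forms $(Z,0)$ and $(v,\langle v,\nabla g\rangle)$. These differ by at most $\kappa|g(x)|$, so

$$|\langle Z,\nabla g\rangle|\le|\langle v,\nabla g\rangle|+|Z-v|\le2\kappa|g|.$$

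(b) Extend the field that equals $0$ on $S_{j-1}$ and $v$ at $z$. Its value at $z'$ is tangent there, which gives (4.1).

(c) For small $c_0$, the set $S_j$ is a relatively closed manifold in the open ball of radius $10c_0d_j(z)$ about $z$. By (4.1), its tangent planes there are nearly parallel to the one at $z$. So each point of $S_j\cap B(z,c_0d_j(z))$ continues to a graph over the whole disc, and (4.1) gives the derivative bounds. Distinct sheets meet the normal plane at $z$ in distinct isolated points of a definable set. Their number is therefore bounded. ∎

The next lemma says that every Lipschitz field is a gradient, up to a logarithmic field.

**Lemma 2.** *Let $x',x''$ be interior points of $U$.*

*(a) For every $\kappa$-Lipschitz field $X$ on $U$ there is a function $L$ such that $X-\nabla L$ is $A\kappa$-logarithmic and $\nabla L(x')=X(x')$.*

*(b) There is a function $L$ such that $\nabla L$ is $A$-logarithmic, $\nabla L(x')=0$, and $L(x'')-L(x')=|x''-x'|^2$.*

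*Proof.* Add $|x-x'|^2$ and $|x-x''|^2$ to $\mathcal G$. Logarithmic fields then vanish at $x'$ and $x''$, so both points lie in $S_0$ by Lemma 1. We prove the following claim.

*For each $\kappa$-Lipschitz field $Z$ on $\mathbb R^{p+1}$ there is $\chi$, with $A\kappa$-Lipschitz gradient, such that $Z-\nabla\chi$ is stratified. If $Z=0$ on $S_0$, we can take $\chi=0$ on $S_0$.*

We first make $Z$ vanish on $S_0$, which has boundedly many points. At the first point, subtract a constant field. At each later point, the current field is bounded by $A\kappa$ times the distance to the earlier points. Theorem 2 gives a gradient that cancels it there and vanishes at the earlier points. If $Z=0$ on $S_0$, we skip this step.

Now suppose $Z$ is stratified on $S_{j-1}$, where $j\ge1$. Let $\tilde Z$ be a stratified extension of $Z|_{S_{j-1}}$. Then $Z'=Z-\tilde Z$ is $A\kappa$-Lipschitz, satisfies $|Z'|\le A\kappa d_j$, and has the same normal part as $Z$ on $S_j$.

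Take a Whitney cover of $S_j\setminus S_{j-1}$ by balls $B(z,\rho/4)$, with $z\in S_j\setminus S_{j-1}$ and $\rho=c_0d_j(z)$, such that the balls $B(z,\rho)$ have bounded overlap. Take a partition of unity on $S_j\setminus S_{j-1}$ whose members $\psi$ are $A/\rho$-Lipschitz and supported in $B(z,\rho/2)$.

Fix one ball, with sheets $\Gamma_1,\dots,\Gamma_q$. Choose equally spaced radii $\rho/2=\rho_0<\dots<\rho_q=3\rho/4$. Starting from $\chi_0=0$, we construct $\chi_i$, supported in $B(z,\rho_i)$ and with $A\kappa$-Lipschitz gradient, such that

$$v_i=(I-P)(\psi Z'-\nabla\chi_i)$$

vanishes on $\Gamma_1\cup\dots\cup\Gamma_i$.

Given $\chi_i$, the field $v_i$ is bounded by $A\kappa\rho$. By (4.1) it is $A\kappa$-Lipschitz on the union of the sheets. Let $S$ be the union of $\Gamma_1,\dots,\Gamma_i$ and $\{z':|z'-z|\ge\rho_{i+1}\}$. Since $v_i$ vanishes on the earlier sheets and outside $B(z,\rho_i)$, we have $|v_i|\le A\kappa\operatorname{dist}(\cdot,S)$. Since $v_i$ is normal to $\Gamma_{i+1}$, Lemma 1(c) gives

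$$|\langle v_i(z'),z''-z'\rangle|\le A\kappa\rho\cdot|z''-z'|^2/\rho\qquad(z',z''\in\Gamma_{i+1}).$$

So Theorem 2 applies to the field equal to $v_i$ on $\Gamma_{i+1}$ and to $0$ on $S$. Adding the resulting function to $\chi_i$ gives $\chi_{i+1}$.

Sum the functions $\chi_q$ over all balls. By bounded overlap, the sum has $A\kappa$-Lipschitz gradient. It is bounded by $A\kappa d_j^2$, so it vanishes with its gradient on $S_{j-1}$. Subtracting its gradient makes $Z$ stratified on $S_j$. The constants have increased only boundedly many times, so the claim follows by induction on $j$.

For (a), apply the claim to $Z(x,x_{p+1})=(X(x),0)$, restrict $\chi$ to $U$, and use Lemma 1(a).

For (b), choose a subinterval of $(0,|x''-x'|)$ of length $|x''-x'|/A$ that contains no number $|z-x'|$ with $z\in S_0$. Let $L_0$ be a smooth function of $|z-x'|$ that increases from $0$ to $|x''-x'|^2$ on the middle third of this interval and is constant on either side. We can take its Hessian bounded by $A$, and $\nabla L_0=0$ on $S_0$. Apply the claim to $\nabla L_0$ and put $L=L_0-\chi$. ∎

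We also need fields that move one level set of the loss to another. A *level system* consists of a centre $\bar x\in B$, a radius $0<\rho\le D$, data $b$, and a function of one of the forms

$$G(x,t)=\frac{|\Phi(x)-b|^2}{s^2}-t,\qquad G(x,t)=\Big|\frac{\Phi(x)-b}{s}-tu\Big|^2-t^2,\tag{4.2}$$

where $s>0$ and $|u|\le1$. Write $x=\bar x+\rho y$. Apply the construction above to $U=\{(y,t):|y|\le2,\ -1\le t\le4\}$ and the list $\mathcal G_b\cup\{G\}$. The level systems form a single definable family.

Let $e_t$ be the unit vector in the $t$ direction. A level $t_*$ is *$c$-regular* if $|P_ze_t|>c$ at every $z\in Y$ whose $t$-coordinate is within $c$ of $t_*$.

**Lemma 3.**

*(a) The levels that are not $c$-regular are covered by $A$ intervals of length $Ac$, where $A$ is independent of $c$.*

*(b) For a sequence of level systems, define the closed sets $\Sigma_j=\{z\in U:\operatorname{dist}(z,S_j)\to0\}$. Each $z=(y,t)\in\Sigma_j\setminus\Sigma_{j-1}$ has a subspace $T_z\subset\mathbb R^{d+1}$ such that*

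$$\operatorname{dist}(z'-z,T_z)=O(|z'-z|^2)\quad\text{as }z'\to z\text{ in }\Sigma_j.\tag{4.3}$$

*Suppose $z$ is interior to $U$, $(x'-\bar x)/\rho\to y$ and $t_*\to t$. For each $(w,\theta)\in T_z$ there is a field $X$ on $B(\bar x,2\rho)$ that is $O(1)$-logarithmic for $\mathcal G_b$, has $X(x')/\rho\to w$, and satisfies at level $t_*$*

$$|\langle X,\nabla_xG\rangle+\vartheta\,\partial_tG|\le O(1)|G|,\qquad \vartheta(x)=\theta+o(1)+O(|x-x'|/\rho).\tag{4.4}$$

*If $t_*$ is $c$-regular for a fixed $c>0$, then $T_z$ contains a vector with $\theta=1$.*

*Proof.* (a) The $t$-coordinates of the points with $|P_ze_t|\le c$ form boundedly many intervals. Over each interval, choose such a point $z(t)$ definably. Except at finitely many $t$, the vector $\dot z$ is tangent to a stratum, so $1=\langle\dot z,e_t\rangle\le c|\dot z|$. The coordinates of $z(t)$ are bounded and have boundedly many monotone pieces. Thus $\int|\dot z|\le A$, and the interval has length at most $Ac$. Enlarge each interval by $c$ at both ends.

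(b) For $j=0$ the set $\Sigma_0$ is finite, and we take $T_z=\{0\}$. This case cannot occur at a $c$-regular level.

For $j\ge1$, choose $\hat z\in S_j$ with $\hat z\to z$. Then $d_j(\hat z)$ has a positive limit. Let $T_z$ be the limit of the tangent spaces at $\hat z$, with the last coordinate dropped. Each limit of the boundedly many sheets near $\hat z$ either misses $z$ or, by (4.1), passes through $z$ with this limiting tangent space. This proves (4.3).

By Lemma 1, $(w,\theta)$ is the limiting value at $z$ of an $O(1)$-logarithmic field $(Z_y,Z_t)$. Put $X=\rho Z_y$ and $\vartheta=Z_t$, both evaluated at $((x-\bar x)/\rho,t_*)$. This gives (4.4). At a $c$-regular level we have $|P_{\hat z}e_t|>c$, which gives the last assertion. ∎

## 4.2 Estimates Along the Iterates

In this section and the next, $C$ denotes constants depending only on $\Phi$, $\mathcal C$ and $R$. Fix a small $\varepsilon$, a scale $s$, and positive integers $M,N$ such that

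$$|E(x_0)|\le s\le\varepsilon^3,\qquad \alpha M\le\varepsilon,\qquad \alpha MN\le s^{-1/2}.\tag{4.5}$$

Normalize the losses by $F=|E|^2/s^2$ and $F_j=n|E_j|^2/s^2$, so that $F$ is the average of the $F_j$. Then (3.1) is a projected gradient step for $F_{j_k}$, of size $\beta=\alpha s^2/(2n)$.

Group the steps into *rounds* of $M$ steps, and the rounds into *blocks* of $N$ rounds.

- A round is *balanced* if each index occurs in it between $(1-\varepsilon)M/n$ and $(1+\varepsilon)M/n$ times.
- A block is *good* if at most $\varepsilon N$ of its rounds are unbalanced.
- Round $i$ has first iterate $\xi_i$, and $a_i$ is the average of $F_{j_k}(x_k)$ over the round.
- The *level* $t_\ell$ of block $\ell$ is the average of the $a_i$ over the block.
- A *run* is an initial sequence of good blocks, with iterates in $B$ and levels at most $3$.

Put $K=\lfloor\varepsilon^{-1/2}\rfloor$. Within round $i$ the iterates move by at most $C\varepsilon|E(\xi_i)|$. Hence a balanced round has

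$$|a_i-F(\xi_i)|\le C\varepsilon F(\xi_i).\tag{4.6}$$

**Lemma 4.**

*(a) Suppose $\xi_i\in B$ and $F(\xi_i)\le4$. Suppose block $\ell$ lies among rounds $i,\dots,i+KN-1$, and the blocks from the one containing round $i$ to block $\ell$ are good. Then $t_\ell\le F(\xi_i)+C\sqrt\varepsilon$, and the iterates from $\xi_i$ to the end of block $\ell$ lie in $B(\xi_i,1)$.*

*(b) In a run, $t_{\ell'}\le t_\ell+C\sqrt\varepsilon$ whenever $0<\ell'-\ell<K$.*

*(c) For consecutive blocks $\ell,\ell+1$ of a run, with sums over the rounds of block $\ell$,*

$$\frac1N\Big(\sum_{\rm balanced}|F(\xi_i)-t_{\ell+1}|+\sum_{\rm unbalanced}a_i\Big)\le t_\ell-t_{\ell+1}+C\sqrt\varepsilon .$$

*Proof.* (a) Let $\xi$ be an iterate with $F(\xi)\le10$. The projection is nonexpansive, and $J_j(x)(x-\xi)=E_j(x)-E_j(\xi)+O(|x-\xi|^2)$. So, with $j=j_k$,

$$|x_{k+1}-\xi|^2+\alpha(1-C\alpha)|E_j(x_k)|^2\le|x_k-\xi|^2+\alpha\big(|E_j(\xi)|+C|x_k-\xi|^2\big)^2.$$

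By induction and (4.5), after $q\le KMN$ steps from $\xi$ the squared distance is at most $20\alpha qs^2\le20\varepsilon s$. Summing the inequality, the average of $F_{j_k}(x_k)$ over these steps exceeds the average of $F_{j_k}(\xi)$ by at most $C\varepsilon$.

Let round $e-1$ end block $\ell$, and let $\bar a_l$ be the average of $a_l,\dots,a_{e-1}$. For $i\le l\le e-N$, at most a fraction $2\varepsilon$ of these rounds are unbalanced. Therefore $\bar a_l\le F(\xi_l)+C\varepsilon$ whenever $F(\xi_l)\le10$. For $l<e-N$ we also have

$$\bar a_{l+1}-\bar a_l=\frac{\bar a_l-a_l}{e-l-1}.$$

Suppose $\bar a_l\le5$. If round $l$ is balanced, this increment is at most $C\varepsilon/N$ by (4.6); it is negative when $F(\xi_l)>10$. If the round is unbalanced, the increment is at most $5/N$. The total increase is thus at most $C\varepsilon K\le C\sqrt\varepsilon$. In particular the bound $\bar a_l\le5$ persists, and $t_\ell=\bar a_{e-N}\le F(\xi_i)+C\sqrt\varepsilon$.

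(b) Block $\ell$ has a balanced round with $F(\xi_i)\le t_\ell+C\varepsilon$. Apply (a).

(c) Every round of block $\ell$ has $F(\xi_i)\ge t_{\ell+1}-C\sqrt\varepsilon$. This follows from (a) if $F(\xi_i)\le4$, and is trivial otherwise. So we may drop the absolute values at a cost of $C\sqrt\varepsilon$. Then apply (4.6). ∎

Give each step the duration $\beta$, so that a block lasts $\Lambda=\beta MN\le s^{3/2}$. At time $\tau=\ell\Lambda$, write $t(\tau)=t_\ell$ and let $x(\tau)$ be the first iterate of block $\ell$. Other times are rounded down to multiples of $\Lambda$. An *interval* $I=[\tau',\tau'']$ always has endpoints at which blocks of a run begin. For $t_*\in[0,3]$ put

$$\omega(I)=|I|\Big(\max_I|t-t_*|+\sqrt\varepsilon\Big)+\Lambda .$$

**Definition 4.2.1.** A field $Z$ on a ball is *$\kappa$-admissible* if it is $\kappa$-Lipschitz, satisfies $|Z|\le\kappa$ and $|J_jZ|\le\kappa(s+|E_j|)$ for all $j$, and is orthogonal to the normal cone of $\mathcal C$ at each point of $\mathcal C$ interior to the ball.

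A field that is $\kappa$-logarithmic for $\mathcal G_b$ and bounded by $\kappa$ is $\kappa$-admissible. Indeed, its local flow preserves the signs of the polynomials describing $\mathcal C$. The flow therefore preserves $\mathcal C$ in both time directions, which gives the orthogonality. The same holds for $\mathcal G_{b^\circ}$ when $|b-b^\circ|\le s$.

**Lemma 5.**

*(a) If $x_k,\dots,x_l\in B$, then $|x_l-x_k|^2\le C\alpha\sum_{k\le i<l}|E_{j_i}(x_i)|^2$. In particular, for a constant $C_1$, the iterates of $I$ lie within $C_1\sqrt{|I|}$ of $x(\tau')$.*

*(b) Let $\nabla L$ be $\kappa$-admissible on a ball whose interior contains the iterates of $I$. Suppose $|\theta|\le\kappa$ and $\langle\nabla L,\nabla F\rangle\ge\theta-\kappa|F-t_*|$ at these iterates. Then*

$$L(x(\tau''))-L(x(\tau'))\le-\theta|I|+C\kappa\,\omega(I).$$

*(c) Every iterate $x$ of $I$ satisfies $|x-x(\tau')|^2\le C\omega(I)$.*

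*Proof.* Let $\nabla L$ be $\kappa$-admissible. The correction made by the projection is normal to $\mathcal C$ at $x_{k+1}$, so it is orthogonal to $\nabla L(x_{k+1})$. Expanding $L$ at $x_{k+1}$ and using the Lipschitz bound gives

$$L(x_{k+1})-L(x_k)=-\beta\langle\nabla L,\nabla F_{j_k}\rangle(x_k)+O\big(\kappa\alpha\beta F_{j_k}(x_k)\big).\tag{4.7}$$

For (a), take $L$ from Lemma 2(b), for the list $\mathcal G_b$ on $B(0,R+4)$ and the points $x_k,x_l$. Then $|\langle\nabla L,\nabla F_j\rangle|\le CF_j$, and we sum (4.7).

For (b), note that $\langle\nabla L,\nabla F_j\rangle=2n\langle J_j\nabla L,E_j\rangle/s^2$. This is at most $C\kappa(1+F_j)$ in absolute value. Within round $i$ it varies by at most $C\kappa\varepsilon(1+F(\xi_i))$, because $J_j\nabla L$ is $C\kappa$-Lipschitz. So an unbalanced round increases $L$ by at most $C\kappa\beta M(1+a_i)$. A balanced round increases it by at most

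$$\beta M\big(-\theta+\kappa|F(\xi_i)-t_*|+C\kappa\varepsilon(1+F(\xi_i))\big).$$

Sum over rounds and apply Lemma 4(c). The differences $t_\ell-t_{\ell+1}$ telescope to at most $3$, which accounts for the term $\Lambda$ in $\omega(I)$.

For (c), apply (b) with $\theta=0$ to the function from Lemma 2(b) for the list $\mathcal G_b\cup\{F-t_*\}$. This handles the first iterate of each block, and (a) handles the others. ∎

## 4.3 Descent of the Loss

Consider a sequence of runs with $\varepsilon\to0$. The data and all other parameters may vary along it.

A *rise* is a sequence of intervals $I=[\tau',\tau'']$ with $\lim(t(\tau'')-t(\tau'))>0$. By Lemma 4(b), every rise has

$$|I|\ge K\Lambda,\qquad\text{where }K\to\infty.\tag{4.8}$$

We will show that rises do not exist. The plan is to pass repeatedly to much shorter rises, gaining each time a new direction in which the problem is nearly constant. This can happen at most $d$ times.

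**Lemma 6.** *Every rise $I$ with $C_1\sqrt{|I|}\le D$ contains a rise of length $o(|I|)$.*

*Proof.* Suppose not. Put $\bar x=x(\tau')$ and $\rho=C_1\sqrt{|I|}$. For $0\le u\le C_1^{-2}$ define

$$y(u)=\lim\frac{x(\tau'+u\rho^2)-\bar x}{\rho},\qquad h(u)=\lim t(\tau'+u\rho^2),\qquad z(u)=(y(u),h(u)).$$

We show that $h$ is nonincreasing, which contradicts the definition of a rise.

*Step 1: regularity of the limit.* The function $y$ is continuous by Lemma 5(a). Fix $\zeta>0$. The shortest subinterval on which $t$ increases by more than $\zeta$, if there is one, has length at least a fixed multiple of $\rho^2$. It follows that $h$ has one-sided limits, with

$$h(u-)\ge h(u)\ge h(u+).\tag{4.9}$$

So $h$ has at most countably many discontinuities.

Let $u$ be a continuity point, and let $v>u$ be close enough to $u$. On the interval $I_{u,v}$ corresponding to $[u,v]$, the level $t$ lies between $h(v)-2\zeta$ and $h(u)+2\zeta$. Thus, with $t_*=h(u)$, we have $\lim\omega(I_{u,v})/\rho^2=o(v-u)$ as $v\downarrow u$. Lemma 5(c) gives

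$$|y(v)-y(u)|^2=o(v-u).\tag{4.10}$$

*Step 2: motion along a stratum.* Use the level system with centre $\bar x$, radius $\rho$ and $G=F-t$. Let $u$ be a continuity point with $z(u)\in\Sigma_j\setminus\Sigma_{j-1}$, and let $(w,\theta)\in T_{z(u)}$.

Take $X$ from Lemma 3 with $x'=x(\tau'+u\rho^2)$ and $t_*=h(u)$. Take $L$ from Lemma 2(a) for the list $\mathcal G_b\cup\{F-t_*\}$. Then $\nabla L$ is $O(1)$-admissible, $\nabla L(x')/\rho\to w$, and

$$\langle\nabla L,\nabla F\rangle\ge\theta-o(1)-O\big(|x-x'|/\rho+|F-t_*|\big).$$

Apply Lemma 5(b) on $I_{u,v}$, expand $L$ at $x'$, and divide by $\rho^2$. Using (4.10), we obtain

$$\langle w,y(v)-y(u)\rangle\le-\theta(v-u)+o(v-u)\qquad(v\downarrow u).\tag{4.11}$$

In particular $(0,1)\notin T_{z(u)}$. Hence $T_{z(u)}=\{(w,\langle g,w\rangle):w\in T\}$ for a subspace $T\subset\mathbb R^d$ and some $g\in T$. Taking $(w,\theta)=(g,|g|^2)$ in (4.11) gives $\langle g,y(v)-y(u)\rangle\le o(v-u)$.

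If $z(v)\in\Sigma_j$, then (4.3) gives

$$h(v)-h(u)=\langle g,y(v)-y(u)\rangle+O\big(|y(v)-y(u)|^2+|h(v)-h(u)|^2\big).$$

Together with (4.10) and the continuity of $h$ at $u$, this yields

$$h(v)-h(u)\le o(v-u)\quad\text{as }v\downarrow u\text{ with }z(v)\in\Sigma_j.\tag{4.12}$$

*Step 3: monotonicity.* Let $\mathcal N$ be the set of interior times that have no neighbourhood on which $h$ is nonincreasing. By (4.9), it suffices to prove $\mathcal N=\emptyset$.

Suppose otherwise. The set $\mathcal N$ is relatively closed, and by (4.9) it has no isolated points. Hence the set $\mathcal N'$ of continuity points of $h$ in $\mathcal N$ is dense in $\mathcal N$. Let $j$ be least with $z(\mathcal N')\subset\Sigma_j$. Choose $u_0\in\mathcal N'$ with $z(u_0)\notin\Sigma_{j-1}$, and an open interval $\mathcal J\ni u_0$ on which $z$ avoids $\Sigma_{j-1}$.

We claim that the upper right Dini derivative of $h$ is nonpositive at each continuity point $u\in\mathcal J$. This is clear if $u\notin\mathcal N$. Otherwise, for $v>u$ let $v'=\sup(\mathcal N\cap[u,v))$. Then $h(v)\le h(v')$ by (4.9). Either $v'=u$, or $v'$ is a limit from the left of points of $\mathcal N'$. In both cases, (4.9) and (4.12) give $h(v')\le h(u)+o(v-u)$. This proves the claim.

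Suppose now that $h$ increases between two points $u_1<u_2$ of $\mathcal J$. Then so does $\tilde h(u)=h(u)-\zeta u$ for some $\zeta>0$. For each $c\in(\tilde h(u_1),\tilde h(u_2))$, consider the point $\sup\{u\in[u_1,u_2]:\tilde h(u)\le c\}$. By (4.9), $\tilde h=c$ there, and the Dini derivative of $h$ there is at least $\zeta$. There are uncountably many such points, contradicting the claim.

So $h$ is nonincreasing on $\mathcal J$, which contradicts $u_0\in\mathcal N$. ∎

A *lift of radius $\rho$* at $(x',t_*)$ is an $O(1)$-admissible field $X$ on $B(x',\rho)$ with $|X(x')|=O(\rho)$ and

$$\langle X,\nabla F\rangle\ge1-o(1)-O\big(|x-x'|/\rho+|F-t_*|\big).\tag{4.13}$$

**Lemma 7.** *Let $X$ be a lift of radius $\rho\le D$ at $(x(\tau'),t_*)$, and let $I$ start at $\tau'$. Suppose $\Lambda=o(|I|)$, $|X(x(\tau'))|^2=O(|I|)$ and $|I|=O(\rho^2)$. Then $\lim\max_I|t-t_*|>0$.*

*Proof.* Otherwise $\omega(I)=o(|I|)$, and by Lemma 5(c) the iterates move by $o(\sqrt{|I|})=o(\rho)$. Take $L$ from Lemma 2(a) for $X$, the point $x(\tau')$ and the list $\mathcal G_b\cup\{F-t_*\}$. By Lemma 5(b) with $\theta=1/2$, the function $L$ decreases by at least $|I|/2-o(|I|)$. By Taylor's formula, it changes by at most $|X(x(\tau'))|\,o(\sqrt{|I|})+o(|I|)=o(|I|)$. This is a contradiction. ∎

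**Lemma 8.** *There are no rises.*

*Proof.* For a rise $I$ put $\bar x=x(\tau')$ and $\rho=\min\{C_1\sqrt{|I|},D\}$. Its iterates lie in $B(\bar x,\rho)$. Call $I$ *$q$-flat* if there are $o(1/\rho)$-admissible fields $Z_1,\dots,Z_q$ on $B(\bar x,2\rho)$ whose values at $\bar x$ converge to orthonormal vectors. Every rise is $0$-flat, and always $q\le d$. If a rise exists, choose one with $q$ maximal.

Use the level system with centre $\bar x$, radius $\rho$ and $G=F-t$. Fix more than $A$ distinct levels strictly between $\lim t(\tau')$ and $\lim t(\tau'')$. By Lemma 3(a), one of them, $t_*$, is $c$-regular for a small fixed $c$. Let $\tau_1$ be the last time in $I$ with $t\le t_*$, and put $x'=x(\tau_1)$. Lemma 4(b) gives $t(\tau_1)\to t_*$.

Lemma 3(b) provides a lift $X$ at $(x',t_*)$, which is $O(1)$-admissible on all of $B(\bar x,2\rho)$. Subtract a combination of the $Z_i$, with constant coefficients of size $O(\rho)$, to make $X(x')$ orthogonal to every $Z_i(x')$. The subtracted field is $o(1)$-admissible. It changes $\langle X,\nabla F\rangle$ by $o(1)(1+F)$, so $X$ is still a lift. Put $\mu=|X(x')|$.

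Let $T=\zeta\mu^2+\sqrt K\Lambda$, where $\zeta>0$ is a small fixed number. Note that $T=O(\rho^2)$. There is a rise $I_1\subset I$ that starts at $\tau_1$ and has length at most $T$. If $\tau_1+T\ge\tau''$, take $[\tau_1,\tau'']$. Otherwise apply Lemma 7 to $[\tau_1,\tau_1+T]$, and use that $t>t_*$ after $\tau_1$.

By (4.8), $|I_1|\le2\zeta\mu^2$. If $\zeta$ is small enough, then $C_1\sqrt{|I_1|}\le D$, and $|X(x)-X(x')|\le\mu/2$ at all iterates $x$ of $I_1$. Lemma 6 now gives a rise $I_2\subset I_1$, with first iterate $x''$ and radius $\rho_2=o(\mu)$.

The fields $Z_1,\dots,Z_q$ and $X/\mu$ are $o(1/\rho_2)$-admissible on $B(x'',2\rho_2)$. The vector $X(x'')/\mu$ is bounded, and its distance from the span of the $Z_i(x'')$ is at least $1/2-o(1)$. Gram–Schmidt orthogonalization shows that $I_2$ is $(q+1)$-flat. This contradicts the choice of $q$. ∎

We can now state the deterministic result behind both guarantees.

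**Theorem 3.** *Let $0<\eta<1/2$ and $\lambda=1-\eta$. There is $\varepsilon_0>0$, depending only on $\Phi,\mathcal C,R,\eta$, such that the following hold when $\varepsilon\le\varepsilon_0$, $|x_0|\le R+1$ and (4.5) is satisfied.*

*(a) Suppose blocks $0,\dots,\ell$ are good and the iterates before block $\ell$ have norm at most $R+2$. Then these blocks form a run with levels at most $1+\eta$.*

*(b) For every $b^\circ$ there are $\gamma\in(0,1/4]$ and $s_0>0$, the latter depending also on $\varepsilon$, with the following property. Suppose $s\le s_0$, $|b-b^\circ|\le\lambda^2s$, and the blocks that start by time $s^{2\gamma}$ are good. Then these blocks form a run with levels at most $1+\eta$, and one of their iterates has $|E|\le\lambda s$.*

*Proof.* (a) Use induction on $\ell$. By Lemma 4(a), adding block $\ell$ gives a run, and $t_0\le1+C\sqrt\varepsilon$. If $t_\ell>1+\eta$ occurred for a sequence with $\varepsilon\to0$, there would be a rise, contrary to Lemma 8.

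(b) Lemma 3 supplies lifts only at regular levels. We first show that every small error is a regular level of some nearby system.

By Lemma 3(a), we can fix finitely many levels in $[1,2]$ and a number $c>0$ so that, in every level system, one of these levels is $c$-regular. Given $b^\circ$, consider the following statement about $\rho\in(0,1)$ and $\sigma>0$.

> For all $x'\in B$ and $|u|\le1$ there are $\bar x\in B$, $|\bar u|\le1$ and $\bar s>0$ such that $|x'-\bar x|\le\rho$, $|u-\bar u|\le\rho$, and $\sigma/\bar s\in[1,2]$ is $c$-regular for the level system with centre $\bar x$, radius $\rho$, data $b^\circ$ and $G=|(\Phi-b^\circ)/\bar s-t\bar u|^2-t^2$.

For fixed $\rho$, this holds for all small $\sigma$. Indeed, take $(\bar x,\bar u)$ from a finite net. For each such pair, the sets of $\bar s$ for which the respective fixed levels are $c$-regular are definable and cover $(0,\infty)$. So one of them contains all small $\bar s$.

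The statement is definable in $(\rho,\sigma)$. Hence, for some $p\ge1$, it holds whenever $\rho$ is small and $\sigma<\rho^p$. Put $\gamma=1/(4p)$. Choose $s_0$ so that $s_0^\gamma\le\varepsilon$ and the statement holds for $\rho=s^{2\gamma}$ and $\sigma\le2s$ whenever $s\le s_0$.

By (a) and Lemma 5(a), applied block by block, the blocks in question form a run. Its levels are at most $1+\eta$, and its iterates lie within $Cs^\gamma$ of $x_0$.

Suppose, for a sequence with $\varepsilon\to0$, that none of these iterates has $|E|\le\lambda s$. Here $b^\circ$ may vary along the sequence. Then $t\ge\lambda^2-o(1)$ throughout. By Lemma 8, the largest increase of $t$ over any interval is $o(1)$.

Put $\rho=s^{2\gamma}$. The run contains a number of consecutive intervals of length $\rho^2$ that tends to infinity, and $t$ is bounded. So on one of them, $I$, the level converges uniformly to some $t_*\in[\lambda^2,1+\eta]$. Also $\Lambda\le s^{3/2}=o(\rho^2)$.

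Let $x'$ be the first iterate of $I$. Put $\sigma=s\sqrt{t_*}$ and $u=(b-b^\circ)/\sigma$, so that $|u|\le\lambda$. Take $\bar x,\bar u,\bar s$ from the statement above; then $\bar s$ is comparable to $s$. Define

$$\tilde E=\Phi-b^\circ-\sigma\bar u=E+o(s).$$

At the level $\sigma/\bar s$, with $J$ the Jacobian of $\Phi$,

$$G=\frac{|\tilde E|^2-\sigma^2}{\bar s^2},\qquad \nabla_xG=\frac{2J^T\tilde E}{\bar s^2},\qquad -\partial_tG=\frac{2(\sigma+\langle\bar u,\tilde E\rangle)}{\bar s}.$$

Both $G$ and $(|\tilde E|-\sigma)/s$ are $o(1)+O(|F-t_*|)$. Lemma 3(b) with $\theta=1$ therefore gives an $O(1)$-admissible field $X$, with $|X(x')|=O(\rho)$ and

$$\langle X,\nabla F\rangle\ge\frac{2\bar s\sigma}{s^2}(1-\lambda)-o(1)-O\big(|x-x'|/\rho+|F-t_*|\big).$$

The first term has a positive limit, so a fixed multiple of $X$ is a lift. This contradicts Lemma 7 on $I$. ∎

## 4.4 Projected SGD with a Zero-Loss Solution

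From now on, constants other than $\alpha_0$ may depend on the unperturbed data. They never depend on $\alpha$ or $x_0$.

**Theorem 4.** *There is $\alpha_0>0$, depending only on $\Phi,\mathcal C,R$, such that for every $b$ there are $s_0,\gamma,c,C>0$ with the following property. Let $0<\alpha\le\alpha_0$, $x_0\in\mathcal C$, $|x_0|\le R$ and $0<s=|E(x_0)|\le s_0$. Then the iterates (3.1) converge to some $x_\infty\in\mathcal C$ with $\Phi(x_\infty)=b$, and*

$$|x_\infty-x_0|\le Cs^\gamma,\qquad |E(x_k)|^2\le C(\alpha k)^{-1-\gamma/2}\quad(k\ge1).$$

*This always holds under sampling by passes. Under independent sampling it holds with probability at least $1-\exp(-c/(\alpha s^\gamma))$.*

*Proof.* Take $\eta=1/4$, $b^\circ=b$ and $\varepsilon=\varepsilon_0$ in Theorem 3. Choose $M\ge2n/\varepsilon$ so large that an independently sampled round is unbalanced with probability at most $\varepsilon/2$. Put $\alpha_0=\varepsilon/M$.

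We divide the iteration into stages with scales $s_i=\lambda^{i-1}s$, for $i\ge1$. Stage $i$ ends at its first iterate with $|E|\le\lambda s_i$. Rounds and blocks are restarted at each stage.

Under sampling by passes, every round is balanced, and we take $N=1$. Under independent sampling we take $N=\lceil1/(\alpha Ms_i^\gamma)\rceil$. In both cases $\alpha MN\le2s_i^{-\gamma}$, so (4.5) holds if $s_0$ is small.

By Hoeffding's inequality, an independently sampled block fails to be good with probability at most $\exp(-\varepsilon^2N/2)$. Stages begin at stopping times. So the probability that some block required by Theorem 3(b) is not good is at most

$$\sum_i\frac{C}{\alpha s_i^2}\exp\Big(-\frac{c'}{\alpha s_i^\gamma}\Big)\le\exp\Big(-\frac{c}{\alpha s^\gamma}\Big),$$

provided $s_0$ is small. We exclude this event.

By Theorem 3(b), stage $i$ ends within $Cs_i^{2\gamma-2}/\alpha$ steps. By Lemma 5(a), its iterates move by at most $Cs_i^\gamma$. These distances sum to at most $Cs^\gamma\le1$. Hence every stage starts in $B(0,R+1)$, as required, and the iterates converge to a zero of $E$.

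Let $x_k$ belong to stage $i$. Its block contains an iterate with $|E|\le2s_i$. By Lemma 5(a), the squared distance between the two is at most $C\Lambda\le Cs_i^{2-\gamma}$. Therefore $|E(x_k)|^2\le Cs_i^{2-\gamma}$, while $\alpha k\le Cs_i^{2\gamma-2}$. The rate follows because $(2-\gamma)/(2-2\gamma)\ge1+\gamma/2$. ∎

### Discussion of Theorem 4

For NMF, the theorem applies near every exact factorization of every matrix. The factors may be sparse, rank-deficient or non-unique, and $r$ may exceed the nonnegative rank. The conditioning of $V$ affects the neighbourhood and the rate, but not the permitted step-size. The neighbourhood also does not shrink as $\alpha\to0$.

## 4.5 Projected SGD: Extending to the Non Zero-Loss Case

**Theorem 5.** *Let $0<\eta<1$. There is $\alpha_0>0$, depending only on $\Phi,\mathcal C,R,\eta$, such that for every $b^\circ$ there are $s_0,\gamma,c,C>0$ with the following property. Let $0<\alpha\le\alpha_0$, $x_0\in\mathcal C$ and $|x_0|\le R$. Let $b$ be any data with*

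$$\delta=|b-b^\circ|>0,\qquad s=\max\{\delta,|\Phi(x_0)-b|\}\le s_0.$$

*Consider the times $k\ge C\delta^{2\gamma-2}/\alpha$ for which $x_0,\dots,x_k\in B(0,R+2)$.*

*(a) Under sampling by passes, $|\Phi(x_k)-b|\le(1+\eta)\delta$ at every such time.*

*(b) Under independent sampling, the following holds with probability at least $1-\exp(-c/(\alpha s^\gamma))$. At every such time $k\le\exp(c/(\alpha\delta^\gamma))$, all but a fraction $\eta$ of the iterates $x_0,\dots,x_k$ satisfy $|\Phi(x_i)-b|\le(1+\eta)\delta$.*

*In (a), and on the event in (b), the iterates do stay in $B(0,R+2)$ for all $k\le c\delta^{-2}/\alpha$.*

*Proof.* Apply Theorem 3 with $\eta'=\eta/10$ and $\lambda=1-\eta'$. Take $\varepsilon\le\varepsilon_0$ with $\sqrt\varepsilon$ at most a small constant times $\eta^2$. Define $M$, $\alpha_0$, $N$ and the stages as in the proof of Theorem 4.

Theorem 3(b) applies to each stage with $\delta\le\lambda^2s_i$. So within $C\delta^{2\gamma-2}/\alpha$ steps we reach the start of a stage whose scale $s_*$ satisfies $\delta\le s_*<\delta/\lambda^2$. This starting point lies in $B(0,R+1)$. We let this last stage continue indefinitely.

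Under independent sampling, each of its blocks fails to be good with probability at most $\exp(-c'/(\alpha\delta^\gamma))$. For small $c$, a union bound covers all blocks up to the stated horizon, at the stated probability. By Theorem 3(a), their levels are at most $1+\eta'$ while the iterates stay in $B(0,R+2)$. By Lemma 5(a), leaving this ball takes more than $c\delta^{-2}/\alpha$ steps.

Under sampling by passes, each block is one balanced round. Then (4.6) gives $F\le1+3\eta'$ at every iterate of the last stage, up to the exit from the ball.

Under independent sampling, sum Lemma 4(c) over $q$ consecutive blocks. The fraction of their rounds that are unbalanced or have $F(\xi_i)>1+2\eta'$ is at most

$$\varepsilon+C(\sqrt\varepsilon+1/q)/\eta'.$$

Here $C$ is independent of the data, so the fraction is at most $\eta/2$ for large $q$. All iterates of the other rounds have $F\le1+3\eta'$. A block has at most $2\delta^{-\gamma}/\alpha$ steps. So if the constant in the lower bound on $k$ is large, then $q$ is large, and the earlier stages and the last two blocks together contain at most a fraction $\eta/2$ of the iterates.

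Finally, $F\le1+3\eta'$ implies $|E|\le\sqrt{1+3\eta'}\,\delta/\lambda^2\le(1+\eta)\delta$. ∎

### Discussion of Theorem 5

For NMF with $V=V^\circ+\Delta$, the conclusion is

$$\|V-W_kH_k\|_F\le(1+\eta)\|\Delta\|_F .$$

No structure is required of $\Delta$, and no condition number multiplies it.

In the setting of [1], $V^\circ$ is a best rank-$r$ approximation of $V$. When it has an exact nonnegative factorization, $\|\Delta\|_F$ is the globally optimal error in (1.1). The algorithm then comes within a factor $1+\eta$ of the optimum, and the leading constant $1$ cannot be improved.

The heuristic of [1] predicts an excess loss of order $\alpha\|\Delta\|_F^2$. Theorem 5 gives the factor $\|\Delta\|_F^2$, with a coefficient that can be made arbitrarily small by decreasing $\alpha$. It does not give a rate for that coefficient.

# Chapter 5. Examples of Slow Convergence

We now show that the exponent in Theorem 4 must depend on the instance. The construction is in the spirit of Shitov's universality theorem [20], but is direct.

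**Theorem 6.** *For every integer $p\ge2$ there is a nonnegative square matrix $V$ of order $r=2p+2$, with an exact nonnegative factorization $x^*$ of inner dimension $r$, that has the following property. Fix $R>|x^*|$, a step-size allowed by Theorem 4, and either sampling rule. Suppose there are $C$ and $a$ such that, from every nonnegative start near $x^*$, with probability at least $1/2$,*

$$\|V-W_kH_k\|_F^2\le Ck^{-a}\quad\text{for all }k\ge1.$$

*Then $a\le p/(p-1)$.*

*Proof.* Let $q=p+1$, and let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Let $g_i$ be the indicator vector of $\{i-1,i\}\cap\{1,\dots,q\}$. Let $h_i$ be the all-ones vector, except that the last entry of $h_1$ is zero. Let $A_1$ have columns $g_i$, and let $A_2$ have rows $h_i^T$.

Consider real $q\times q$ matrices $P,Q$ with entries in $[-1,1]$. Suppose column $P_i$ is supported in the support of $g_i$, and row $Q_i^T$ in the support of $h_i$. Form nonnegative factors from the $2q$ column–row pairs

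$$\begin{pmatrix}e_i\\ g_i\pm P_i\end{pmatrix},\qquad \frac12\begin{pmatrix}e_i\\ h_i\pm Q_i\end{pmatrix}^T .$$

Their product is

$$WH=\begin{pmatrix}I&A_2\\ A_1&A_1A_2+PQ\end{pmatrix}.$$

Let $x^*$ and $V$ correspond to $P=Q=I/2$.

Take any exact nonnegative factorization near $x^*$. Its two rank-one terms with index $i$ have a positive $(i,i)$ entry. The zeros in row $i$ and column $i$ of $V$ force these terms to have the form

$$\lambda^\pm\binom{e_i}{u^\pm}\binom{e_i}{v^\pm}^T,$$

with $u^\pm$ and $v^\pm$ supported in the supports of $g_i$ and $h_i$. The same row and column give $\sum\lambda^\pm=1$, $\sum\lambda^\pm u^\pm=g_i$ and $\sum\lambda^\pm v^\pm=h_i$. Hence

$$\sum\lambda^\pm u^\pm(v^\pm)^T=g_ih_i^T+P_iQ_i^T,\qquad P_i=\tfrac12(u^+-u^-),\quad Q_i=2\lambda^+\lambda^-(v^+-v^-).$$

So $PQ=I/4$, with $P$ upper bidiagonal and $Q_{1q}=0$. The $(1,q)$ entry of $P^{-1}$ is a nonzero multiple of $\prod_iP_{i,i+1}$. Therefore some $P_{i,i+1}$ is zero.

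Let $N_0$ have ones on the superdiagonal and zeros elsewhere. For small $t>0$, start the algorithm at the factors given by $P=(I+tN_0)/2$ and by $Q=(I+tN_0)^{-1}/2$ with its $(1,q)$ entry set to zero. The initial error is $s=t^p/4$. Near $x^*$, the matrix $P$ is a Lipschitz function of $W$. So this start is at distance at least $ct$ from every exact factorization.

Assume $a>1$. For small $t$, the assumed bound and the event of Theorem 4 hold together with positive probability. On that event the level bounds, summed over the stages, give

$$\sum_{i<k}|E_{j_i}(x_i)|^2\le C(s^2k+s^{2-\gamma}),$$

where $\gamma\le1/4$ and the constants now depend on $\alpha$. By Lemma 5(a), for every $k\ge1$,

$$c^2t^2\le|x_\infty-x_0|^2\le C\big(s^2k+s^{7/4}+k^{1-a}\big).$$

Take $k=\lceil s^{-2/a}\rceil$. Since $s^{7/4}=o(t^2)$ as $t\to0$, we obtain $t^2\le Ct^{2p(1-1/a)}$. Hence $p(1-1/a)\le1$. ∎

Already for $6\times6$ matrices of full rank, there is thus no linear rate with constants uniform over a neighbourhood of the solution.

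# Chapter 6. Conclusion

We proved that projected SGD with a small fixed step-size converges locally, with high probability, near every exact nonnegative factorization. Under small perturbations of the data, it reaches the noise level up to a factor $1+\eta$. Neither result needs a regularity condition on the solution set, and the permitted step-size does not depend on the data. Both hold for all analytic least-squares problems with convex semialgebraic constraints.

Three questions remain. Our compactness argument gives no numerical value for $\alpha_0$, and no bound on its dependence on the dimensions. We do not know whether $\eta$ in Theorem 5 can be taken proportional to $\alpha$. Finally, the results start from a small error, and it would be valuable to identify models of the data under which a random initialization reaches that region.

# References

[1] The source thesis, on the application of stochastic gradient descent to nonnegative and low-rank matrix factorization.

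[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).

[3] P. Bianchi, W. Hachem, S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. arXiv:2005.08513.

[4] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29 (2019).

[5] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).

[6] D. Driggs, J. Tang, J. Liang, M. Davies, C.-B. Schönlieb. A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM J. Imaging Sci.* 14 (2021).

[7] D. Drusvyatskiy, M. Larsson. Approximating functions on stratified sets. *Trans. Amer. Math. Soc.* 367 (2015).

[8] G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* 6 (1958).

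[9] I. Halupczok, Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.* 20 (2018). arXiv:1509.02376.

[10] C. Josz, L. Lai. Global stability of first-order methods for coercive tame functions. arXiv:2308.00899.

[11] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19 (1991).

[12] L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[13] X. Li, A. Milzarek, J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.* 33 (2023).

[14] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS* (2023).

[15] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243 (1985).

[16] A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* 38 (1988).

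[17] M. A. S. Ruas, G. Valette. $C^0$ and bi-Lipschitz $\mathcal K$-equivalence of mappings. *Math. Z.* 269 (2011).

[18] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[19] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML* (2013).

[20] Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.

[21] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS* (2019).

[22] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264 (1983).
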